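\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf Short proofs for the neighbour model\\ of record linkage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Linkage errors can be estimated without clerical review by modelling the number of {\it neighbours} of each record. Dasylva, Goussanou, Ajavon and Abousaleh based this method on two theorems. One states that their Bernoulli--Poisson mixture is identified. The other states that, among $N$ individuals, $m$ sampled counts behave like independent draws from the model, up to an error of order $m^2/N$. We give short, self-contained proofs of both. For the independence theorem, the original chain of six lemmas is replaced by a union bound, a {\it one-sided} inequality between two mass functions, and the computation of a mean. The resulting bound is explicit, holds in total variation and needs fewer assumptions. For the identification theorem, the parameters are read from the poles of a rational function.
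\end{abstract}

\section{Introduction}

\noindent Since the work of \citet{fs}, a record linkage has been judged by its rates of false positives and false negatives. One way to estimate these rates is to count, for each record of one file, the records of the other file that resemble it. \citet{bs} modelled this count for homogeneous records. \citet{dgah}, referred to as DGAH below, allowed for heterogeneous records through a finite mixture. They showed that the mixture is identified (their Theorem~1) and that $o(\sqrt N)$ sampled counts may be analysed as if they were independent (their Theorem~2). Later papers treat the limiting distribution of a single count and the consistency of composite likelihood estimators; see \citet{dg} and the account in \citet[Section~3.3]{dgn}. Those conclusions do not bound the error for an arbitrary statistic of the sample, and we know of no other proof of the independence theorem.

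\medskip
\noindent The original proof of that theorem is long because it shows that two likelihood ratios are close to one. This calls for two changes of measure, several asymptotic expansions, a truncation and exponential tail bounds. Yet two mass functions have the same total mass, so it is enough to bound the excess of one over the other. In the right direction, the required inequality is immediate and holds at every point. The unwanted interactions between sampled records are removed by an inclusion of events, and no truncation is needed.

\medskip
\noindent The general devices are not new. Density ratios have been used for Poisson approximation by \citet{reiss} and by \citet[Section~3]{dsw}, who give finer one-sided bounds for the multinomial distribution than the crude one needed here. The coupling of \citet{hl} is another standard route. Adding the probability of a bad event to the mean of a one-sided ratio error is known in cryptography as the expectation method \citep{ht}, which extends the technique of \citet{patarin}. Our bad event and its union bound come from Lemma~1 of DGAH. For identification we start, as they do following \citet{teicher}, from a generating function. We then use the classical fact that a sum of exponentials can be recovered from the poles of its Laplace transform, as in \citet{yc}. Our contribution is to arrange these ideas into complete proofs that invoke no lemma of DGAH and no Poisson approximation theorem.

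\medskip
\noindent Section~\ref{sec:notation} sets out the model. Section~\ref{sec:estimation} states and discusses the results, under their original numbers, and Section~\ref{sec:conclusion} compares the old and new arguments. The proofs follow as supplementary material.

\section{Notation and assumptions}\label{sec:notation}

\noindent {\it Notation}: Two registers cover the same $N\ge2$ individuals. Individual $i$ has the record $\bm v_i$ in the first register and the record $\bm w_i$ in the second. Records take their values in a discrete set $\mathcal V_N$, and the pairs $(\bm v_i,\bm w_i)$ are independent and identically distributed. DGAH write $\bm v'_{\pi(i)}$ for $\bm w_i$, where $\pi$ is an unknown permutation; the counts below do not depend on it. We write $I(\cdot)$ for an indicator, $\mathbb N=\{0,1,\ldots\}$, $x^+=\max(x,0)$ and $0^0=1$.

\medskip
\noindent {\it Neighbourhoods}: Each value $\bm v$ has a neighbourhood $\mathcal B_N(\bm v)\subseteq\mathcal V_N$ containing it. Put $B_i=\mathcal B_N(\bm v_i)$. The numbers of matched neighbours, unmatched neighbours and all neighbours of record $i$ are
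\[
n_{i|M}=I(\bm w_i\in B_i),\qquad
n_{i|U}=\sum_{k\ne i}I(\bm w_k\in B_i),\qquad
n_i=n_{i|M}+n_{i|U}.
\]
The associated probabilities are
\[
p_N(\bm v_i)=P(\bm w_i\in B_i\mid\bm v_i),\qquad
\lambda_N(\bm v_i)=P(\bm w_k\in B_i\mid\bm v_i),\quad k\ne i.
\]

\medskip
\noindent {\it Sample}: A simple random sample of $m=m_N$ records is drawn from the first register, where $1\le m\le N$. By exchangeability we take it to be $1,\ldots,m$. The corresponding vectors of counts are $\bm n_M$, $\bm n_U$ and $\bm n=\bm n_M+\bm n_U$.

\medskip
\noindent {\it Assumptions}: There is a constant $\Lambda$, free of $N$, such that
\begin{itemize}
\item[A1.] $(N-1)\lambda_N(\bm v)\le\Lambda$ for every $\bm v$;
\item[A2.] $(N-1)P(B_i\cap B_k\ne\emptyset)\le\Lambda$ for $i\ne k$.
\end{itemize}
These are Eqs.~(5) and (24) of DGAH. They also assume the following, in their Eqs.~(4), (6) and (25). None of these conditions is used in our proofs.
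\begin{itemize}
\item[A3.] $p_N(\bm v)\ge\delta$ for every $\bm v$, where $\delta>0$ is fixed;
\item[A4.] the distribution $F$ of $(p_N(\bm v_i),(N-1)\lambda_N(\bm v_i))$ is the same for all $N$;
\item[A5.] $(N-1)P(\bm w_k\in B_i\mid\bm v_i,\bm v_k)\le\Lambda$ whenever $B_i\cap B_k=\emptyset$.
\end{itemize}

\section{Estimation}\label{sec:estimation}

\noindent The error rates of the linkage are functions of the two means of $F$, which are estimated by fitting a mixture to $n_1,\ldots,n_m$. The first theorem below shows that the mixture determines these means. The second justifies fitting it as if the observations were independent.

\subsection{A finite mixture model}

\noindent Let $Y=Y_1+Y_2$, where for $y_1\in\{0,1\}$ and $y_2\in\mathbb N$
\begin{equation}\label{eq:mixture}
P(Y_1=y_1,Y_2=y_2)=\sum_{g=1}^G\alpha_g\,p_g^{y_1}(1-p_g)^{1-y_1}\,
\frac{e^{-\lambda_g}\lambda_g^{y_2}}{y_2!}.
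\end{equation}
Here $p_g\in[0,1]$, $\lambda_g\ge0$, and components of weight zero are omitted. List the distinct rates as $\lambda_{(1)}>\cdots>\lambda_{(G_0)}$, and merge the components that share a rate by setting
\[
\alpha_{(g)}=\sum_{r:\,\lambda_r=\lambda_{(g)}}\alpha_r,\qquad
p_{(g)}=\frac1{\alpha_{(g)}}\sum_{r:\,\lambda_r=\lambda_{(g)}}\alpha_rp_r.
\]

\begin{theorem}\label{thm:id}
Two mixtures of the form (\ref{eq:mixture}), possibly with different values of $G$, give the same distribution to $Y$ if and only if they have the same $G_0$ and the same triples $(\alpha_{(g)},p_{(g)},\lambda_{(g)})$ for $1\le g\le G_0$.
\end{theorem}

\subsection{Asymptotic independence}

\noindent The sampled counts are compared with {\it reference counts}, which are generated in two stages. First draw $[(\tilde p_i,\tilde\lambda_i)]_{1\le i\le m}$ with the distribution of $[(p_N(\bm v_i),\lambda_N(\bm v_i))]_{1\le i\le m}$. Given these values, draw the $2m$ independent variables
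\[
\tilde n_{i|M}\sim\mathrm{Bernoulli}(\tilde p_i),\qquad
\tilde n_{i|U}\sim\mathrm{Poisson}\big((N-1)\tilde\lambda_i\big).
\]
Collect them in $\tilde{\bm n}_M$ and $\tilde{\bm n}_U$, and let $\tilde{\bm n}=\tilde{\bm n}_M+\tilde{\bm n}_U$. (DGAH mark these vectors with a double tilde.) The coordinates of $\tilde{\bm n}$ are independent and identically distributed. When $F$ has finite support, each is distributed as the variable $Y$ of a mixture (\ref{eq:mixture}).

\begin{theorem}\label{thm:ind}
Assume A1 and A2. For every complex-valued function $h$ with $|h|\le1$,
\begin{equation}\label{eq:main}
\big|E[h(\bm n_M,\bm n_U)]-E[h(\tilde{\bm n}_M,\tilde{\bm n}_U)]\big|
\le\Lambda(2\Lambda+5)\frac{m^2}{N-1}.
\end{equation}
In particular, with $\jmath^2=-1$,
\begin{equation}\label{eq:cf}
\Big|E\big[e^{\jmath\bm\omega^\top\bm T_N(\bm n)}\big]
-E\big[e^{\jmath\bm\omega^\top\bm T_N(\tilde{\bm n})}\big]\Big|=O(m_N^2/N),
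\end{equation}
uniformly over all maps $\bm T_N:\mathbb N^{m_N}\to\mathbb R^d$ and all $\bm\omega\in\mathbb R^d$.
\end{theorem}

\noindent Eq.~(\ref{eq:cf}) is the conclusion of Theorem~2 of DGAH. Their results on consistency, asymptotic normality and likelihood ratio tests use it through the next statement.

\begin{corollary}\label{cor}
Assume A1, A2 and $m_N=o(\sqrt N)$. If $\bm T_N(\tilde{\bm n})$ converges in distribution, then $\bm T_N(\bm n)$ converges in distribution to the same limit.
\end{corollary}

\noindent {\it Tests and confidence intervals}: Taking $h$ with values $\pm1$ shows that the probability of any event differs from its reference value by at most half the bound in Eq.~(\ref{eq:main}). This applies, for each finite $N$, to the size of a test and to the coverage of an interval.

\medskip
\noindent {\it Overlapping neighbourhoods}: Unlike A3--A5, assumption A2 cannot be deleted. For $N\ge3$, let $w_i=v_i$ be uniform on $\{0,\ldots,N-2\}$. Take $\mathcal B_N(0)=\{0,1\}$ and $\mathcal B_N(v)=\{0,v\}$ for $v\ne0$, so that $0$ acts as a blank value that agrees with everything. Then $p_N=1$, $(N-1)\lambda_N=2$ and no two neighbourhoods are disjoint, so A1 and A3--A5 hold. Every $n_i$ is at least the number of blank records, which is $\mathrm{Binomial}(N,1/(N-1))$. Hence $\liminf_NP(\min_{i\le m}n_i\ge2)\ge1-2/e$. In contrast, $P(\min_{i\le m}\tilde n_i\ge2)=(1-e^{-2})^m$ tends to zero whenever $m\to\infty$.

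\section{Conclusion}\label{sec:conclusion}

\noindent Both theorems follow from short direct calculations. In the proof of Theorem~\ref{thm:id}, one integral replaces an induction over the components with several cases at each step. In the proof of Theorem~\ref{thm:ind}, only the union bound of the original Lemma~1 remains. An inclusion of events replaces Lemmas~2 and~3.\footnote{This also avoids a difficulty in the original proof of Lemma~2. That proof bounds the odds $p_N/(1-p_N)$ by $1+\Lambda/(N-1-\Lambda)$, which the assumptions do not imply.} Two elementary inequalities replace the expansions of Lemma~4, and the mean number of unmatched neighbours replaces the tail bounds and truncation of Lemmas~5 and~6. We make no claim that the order $m^2/N$ is optimal. A smaller bound would allow larger samples to be treated as independent, and is a natural subject for future work.

\bigskip
\begin{center}
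{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\begin{description}
\item[Proof of Theorem 1]: Recovery of the parameters from a Laplace transform.
\item[Proof of Theorem 2]: One-sided comparison of the two mass functions.
\item[Proof of Corollary 1]: Transfer of limits in distribution.
\end{description}

\section{Proof of Theorem 1}

\noindent By Eq.~(\ref{eq:mixture}), for every real $t$,
\[
E\big[(1+t)^Y\big]=\sum_{g=1}^{G}\alpha_g(1+p_gt)e^{\lambda_gt}
=\sum_{g=1}^{G_0}\alpha_{(g)}\big(1+p_{(g)}t\big)e^{\lambda_{(g)}t}.
\]
Thus the triples determine the generating function of $Y$, and hence its distribution. Conversely, for $s>\lambda_{(1)}$,
\[
\int_0^\infty e^{-st}E\big[(1+t)^Y\big]\,dt
=\sum_{g=1}^{G_0}\left(\frac{\alpha_{(g)}}{s-\lambda_{(g)}}
+\frac{\alpha_{(g)}p_{(g)}}{(s-\lambda_{(g)})^2}\right).
\]
A rational function is determined by its values on a half-line, so the distribution of $Y$ determines the rational function on the right. Since $\alpha_{(g)}>0$, its poles are exactly the $G_0$ points $\lambda_{(g)}$. The coefficients of its principal part at $\lambda_{(g)}$ are $\alpha_{(g)}$ and $\alpha_{(g)}p_{(g)}$, and their ratio gives $p_{(g)}$.

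\hfill Q.E.D.

\section{Proof of Theorem 2}

\noindent Write $\epsilon=\Lambda/(N-1)$, $p_i=p_N(\bm v_i)$, $\lambda_i=\lambda_N(\bm v_i)$ and $q=\sum_{i=1}^m\lambda_i$. By A1, $\lambda_i\le\epsilon$ and $q\le m\epsilon$. Let $\mathcal E$ be the event that $B_i\cap B_k=\emptyset$ and $\bm w_k\notin B_i$ for all distinct $i,k\le m$. By A1, A2 and the union bound,
\begin{equation}\label{eq:union}
P(\mathcal E^c)\le\binom m2\epsilon+m(m-1)\epsilon\le\frac32m^2\epsilon.
\end{equation}
Let $f$ and $\tilde f$ be the mass functions of $(\bm n_M,\bm n_U)$ and $(\tilde{\bm n}_M,\tilde{\bm n}_U)$. For $\bm y\in\{0,1\}^m$ and $\bm z\in\mathbb N^m$, put
\[
f_0(\bm y,\bm z)=P(\bm n_M=\bm y,\ \bm n_U=\bm z,\ \mathcal E),\qquad s=z_1+\cdots+z_m.
\]

\noindent {\it One-sided inequality}: We show that, for all $\bm y$ and $\bm z$,
\begin{equation}\label{eq:key}
f_0(\bm y,\bm z)\le e^{m\epsilon(m+s)}\tilde f(\bm y,\bm z).
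\end{equation}
On $\mathcal E$ we have $\bm n_U=\bm n^*$, where $n_i^*=\sum_{k>m}I(\bm w_k\in B_i)$. Condition on $\bm V=(\bm v_1,\ldots,\bm v_m)$. The event that defines $f_0$ is impossible unless $B_1,\ldots,B_m$ are disjoint and $s\le N-m$. In that case we bound its probability by that of the larger event $\{\bm n_M=\bm y,\ \bm n^*=\bm z\}$. Given $\bm V$, the records $\bm w_1,\ldots,\bm w_N$ are independent. The first $m$ of them yield $\bm n_M=\bm y$ with probability $b=\prod_{i=1}^mp_i^{y_i}(1-p_i)^{1-y_i}$, and each of the other $N-m$ falls in $B_i$ with probability $\lambda_i$. The multinomial formula and the inequality $1-q\le e^{-q}$ give
\begin{align*}
P(\bm n_M=\bm y,\ \bm n^*=\bm z\mid\bm V)
&=b\,\frac{(N-m)!}{(N-m-s)!}\,(1-q)^{N-m-s}\prod_{i=1}^m\frac{\lambda_i^{z_i}}{z_i!}\\
&\le b\,(N-1)^s\,e^{-q(N-m-s)}\prod_{i=1}^m\frac{\lambda_i^{z_i}}{z_i!}\\
&=e^{q(m+s-1)}\left\{b\prod_{i=1}^m
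\frac{e^{-(N-1)\lambda_i}\big((N-1)\lambda_i\big)^{z_i}}{z_i!}\right\}.
\end{align*}
The last line is nonnegative, so it also bounds the conditional probability in the impossible case. Its first factor is at most $e^{m\epsilon(m+s)}$, and the expression in braces has expectation $\tilde f(\bm y,\bm z)$. Averaging over $\bm V$ proves Eq.~(\ref{eq:key}).

\medskip
\noindent {\it Summation}: Since $e^{-x}\ge1-x$ and $0\le f_0\le f$, Eq.~(\ref{eq:key}) implies
\[
(f-\tilde f)^+\le f-e^{-m\epsilon(m+s)}f_0\le(f-f_0)+m\epsilon(m+s)f.
\]
Now sum over $(\bm y,\bm z)$. The sum of $f-f_0$ is $P(\mathcal E^c)$, and the sum of $sf$ is $\sum_{i=1}^mE[n_{i|U}]=m(N-1)E[\lambda_1]\le m\Lambda$. Because $f$ and $\tilde f$ both sum to one, Eq.~(\ref{eq:union}) gives
\[
\sum|f-\tilde f|=2\sum(f-\tilde f)^+
\le3m^2\epsilon+2m\epsilon(m+m\Lambda)=(2\Lambda+5)m^2\epsilon.
\]
The left side of Eq.~(\ref{eq:main}) is at most $\sum|f-\tilde f|$, so Eq.~(\ref{eq:main}) holds. Eq.~(\ref{eq:cf}) is the case $h(\bm y,\bm z)=e^{\jmath\bm\omega^\top\bm T_N(\bm y+\bm z)}$.

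\hfill Q.E.D.

\section{Proof of Corollary 1}

\noindent Let $\bm\xi$ be the limit in distribution of $\bm T_N(\tilde{\bm n})$, and let $\phi$ be continuous with $|\phi|\le1$. By Eq.~(\ref{eq:main}), $E[\phi(\bm T_N(\bm n))]-E[\phi(\bm T_N(\tilde{\bm n}))]\to0$. Hence $E[\phi(\bm T_N(\bm n))]\to E[\phi(\bm\xi)]$ for every such $\phi$, which is the required convergence.

\hfill Q.E.D.

\end{document}
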